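# Efficient nonparametric estimation of latent-variable models, with a sharp threshold in the number of categories

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study mixtures of a known, fixed number of latent types whose measurements are conditionally independent. We construct one set of weights whose weighted averages estimate the type proportions and every square-integrable conditional moment of each measurement. For bounded moments they attain the exact local asymptotic minimax risk. The only conditions are identification and a finite-dimensional rank condition, which is necessary for locally uniform root-$N$ estimation. We then let each measurement have up to $J$ unordered categories, where $J$ grows with the sample size $N$. Over well-conditioned models with overlapping types, uniformly efficient estimation is possible if and only if $J=o(N)$. Root-$N$ inference remains possible when $J/N$ is below a small constant. Uniformly consistent estimation is impossible when $J/N$ is above a large constant.

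**JEL codes:** C13, C14, C38

**Keywords:** finite mixtures, semiparametric efficiency, local asymptotic minimax, sparse contingency tables

## 1 Introduction

Repeated measurements make it possible to learn about unobserved types without parametric assumptions. Bonhomme, Jochmans and Robin (2017; BJR hereafter) turned this fact into a simple estimator. Suppose that two measurements have linearly independent type-specific distributions and that a third distinguishes every pair of types. Their Propositions 1 and 2 then express conditional moments as weighted averages, whose sample versions are root-$N$ consistent. The weights depend on a fixed basis chosen by the researcher. BJR leave open how to estimate efficiently and how to choose the size of the basis from the data.

We obtain efficient weights from a basis that is learned from the data. There are two main results.

Theorem 1 concerns a fixed, identified model. It replaces the conditions of BJR by a weaker rank condition, without which locally uniform root-$N$ estimation is impossible. Our weighted averages are asymptotically normal for all square-integrable moments and locally asymptotically minimax for all bounded ones. The component distributions need not be smooth or share a support.

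Theorem 2 concerns measurements with many categories, such as occupations, employers or diagnoses. Here no fixed basis works for all models, and almost all cells of the contingency table may be empty. Under uniform versions of the conditions of BJR, and with type probabilities given any one measurement bounded away from zero, the possibilities are as follows.

| Categories per measurement | What is uniformly attainable |
|---|---|
| $J/N\to0$ | efficient estimation |
| $J/N\to\gamma>0$, $\gamma$ small | root-$N$ inference, but not efficiency |
| $J/N$ above a large constant | not even consistency |

The closest earlier work is Gassiat, Rousseau and Vernet (2018), from whom we take the observation that binned data follow a correctly specified finite mixture. They estimate the type proportions efficiently, assuming continuous densities with bounded ratios and linear independence in all three measurements. Their partition must be refined at an unspecified, sufficiently slow rate. Moss and Rousseau (2022) extend this to the transition matrix of a hidden Markov model. Zhou and Tchetgen Tchetgen (2024) characterize influence functions and efficiency for a binary latent variable with two binary proxies; see also Guo et al. (2026). Those two papers allow for covariates, which we do not.

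Huang et al. (2018) show that certain low-rank probability matrices can be learned from linearly many observations, and give linear lower bounds. Abraham, Gassiat and Naulet (2023) learn a separating function before estimating a two-state hidden Markov model. Both papers concern rates, not efficiency. Lovitz and Petrov (2023) and Sivan (2026) treat uniqueness and exact recovery of tensor decompositions beyond full rank.

Our construction combines Le Cam's one-step method, the minimum chi-square criterion of Neyman (1949), and calibration of weights as in Deville and Särndal (1992). The key step is to bin each measurement by its estimated posterior type probabilities. This leaves a small table and loses little information. Errors in the binning affect the variance but cause no bias, so the preliminary estimator may converge arbitrarily slowly.

Section 2 sets out the model, and Section 3 gives the estimator and its efficiency. Section 4 treats many categories. Section 5 shows that the gain over BJR can be arbitrarily large. Proofs are in the Appendix.

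## 2 Framework and examples

### 2.1 Finite mixtures

We observe $N$ independent copies of $Y=(Y_1,\dots,Y_M)$. The type $X\in\{1,\dots,K\}$ is latent, and $K\ge2$ and $M\ge3$ are known and fixed. Each $Y_m$ takes values in a space $\mathcal Y_m$ whose $\sigma$-field is generated by an increasing sequence of finite partitions. Euclidean and countable spaces qualify.

**Assumption 1.** *The $Y_m$ are independent given $X$, and $\pi_k=\Pr(X=k)>0$ for all $k$.*

Let $F_{km}$ be the law of $Y_m$ given $X=k$. Put
$$\nu_{km}=\pi_kF_{km},\qquad \lambda_m=\sum_k\nu_{km},\qquad z_{km}=\frac{d\nu_{km}}{d\lambda_m},$$
so that $z_{km}(Y_m)=\Pr(X=k\mid Y_m)$. Write $F_k=\bigotimes_mF_{km}$, $F_{k,-m}=\bigotimes_{l\ne m}F_{kl}$ and $\Lambda=\bigotimes_m\lambda_m$. The law of $Y$ is $P=P_\nu=\sum_k\pi_kF_k$.

For a signed measure, $\mu f=\int f\,d\mu$ and $\|\mu\|=\sup_{|f|\le1}\mu f$. A *direction* is an array $d=(d_{km})$ of finite signed measures whose masses $a_k=d_{km}(\mathcal Y_m)$ do not depend on $m$. Its norm is $\|d\|=\sum_{k,m}\|d_{km}\|$. A *parameter* is a nonnegative direction with $\sum_ka_k=1$.

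For an array of functions $\varphi=(\varphi_{km})$, let $\langle d,\varphi\rangle=\sum_{k,m}d_{km}\varphi_{km}$. Our target is
$$\theta=\langle\nu,\varphi\rangle .$$
Type proportions have this form, and conditional moments are ratios of two such quantities. We write $\|\varphi\|_p=\sum_{k,m}\|\varphi_{km}\|_{L^p(\lambda_m)}$ for $p=1,2$, and $\|\varphi\|_\infty=\max_{k,m}\sup|\varphi_{km}|$.

### 2.2 Rank conditions

The derivative of $\nu\mapsto P_\nu$ is
$$D_\nu d=\sum_k\Big[a_kF_k+\sum_mG_{km}\otimes F_{k,-m}\Big],\qquad G_{km}=d_{km}-a_kF_{km}.\tag{2.1}$$
Note that $D_\nu\nu=P_\nu$.

**Assumption 2.** *Every parameter $\nu'$ with $P_{\nu'}=P_\nu$ is a relabeling of $\nu$.*

**Assumption 3.** *$D_\nu$ is injective on the directions with $d_{km}\in\operatorname{span}(F_{1m},\dots,F_{Km})$ for all $k,m$.*

Assumption 3 concerns the rank of a finite matrix. It is the counterpart of the Jacobian condition of latent class analysis (Goodman, 1974). Appendix A.1.3 verifies Assumptions 2 and 3 in two examples.

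**Example 1** (The conditions of BJR). For some $c>0$, all $x\in\mathbb R^K$ and all $j\ne k$,
$$\pi_k\ge c,\qquad \min_{m=1,2}\Big\|\sum_lx_lF_{lm}\Big\|\ge c\max_l|x_l|,\qquad \max_{m\ge3}\|F_{jm}-F_{km}\|\ge c.\tag{2.2}$$
Every model identified by Propositions 1 and 2 of BJR satisfies (2.2) for some $c$. The third measurement may be binary.

**Example 2** (Kruskal's condition). Let $M=3$, and let $r_m$ be the largest $r$ such that any $r$ of $F_{1m},\dots,F_{Km}$ are linearly independent. Suppose that $r_1+r_2+r_3\ge2K+2$. For instance, one may have five types and three four-valued measurements. Then no pair of measurements meets the rank condition of BJR.

## 3 Two-step estimation

### 3.1 Identification

For bounded $\varphi$, let $\mathcal I_\nu(\varphi)$ be the set of bounded functions $\psi$ of $Y$ such that
$$(D_\nu d)\psi=\langle d,\varphi\rangle\quad\text{for all directions }d.\tag{3.1}$$
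By (2.1), this is equivalent to
$$F_{k,-m}\,\psi(y_m,\cdot)=\varphi_{km}(y_m)+\sum_{l\ne m}F_{kl}\varphi_{kl}\quad\text{for all }k,m,y_m.\tag{3.2}$$
Taking $d=\nu$ gives $P\psi=\theta$. Let $\kappa(\nu)=\inf_{\|d\|=1}\|D_\nu d\|$.

**Proposition 1.** *Under Assumption 1 the following are equivalent: Assumption 3; $\kappa(\nu)>0$; and $\mathcal I_\nu(\varphi)\ne\emptyset$ for every bounded $\varphi$.*

*If they hold, there are bounded weights $\tau_{km}$ such that $\nu_{km}f=\mathbb E[\tau_{km}(Y_{-m})f(Y_m)]$ for all integrable $f$.*

*If they fail, there is a bounded $\varphi$ for which no estimator of $\theta$ has error $o_p(N^{-1/4})$ uniformly over a neighborhood of $\nu$.*

Under Assumption 3, define
$$V(\nu,\varphi)=\inf\{\operatorname{Var}_P\psi:\psi\in\mathcal I_\nu(\varphi)\}.$$
Then $V=\operatorname{Var}_P\psi^*$, where $\psi^*$ is the $L^2(P)$ projection of any member of $\mathcal I_\nu(\varphi)$ on the orthogonal complement of $\mathcal I_\nu(0)$. The map $\varphi\mapsto\psi^*$ is linear, and it is continuous in $\|\cdot\|_2$ by Lemma 1(c) below. So $\psi^*$ and $V$ extend to all square-integrable $\varphi$.

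### 3.2 Estimation

Use $n\le N/2$ observations to compute a preliminary parameter estimate $\tilde\nu$. Let $\widehat{\mathbb E}$ be the average over the other $N_1=N-n$ observations. Types are labeled by matching $\tilde\nu$ to $\nu$. If any step below is undefined, the estimator is set to zero.

#### Step 1: Weights

Let $\eta=1/\lceil\log N\rceil$, and let $\mathcal B_m$ be a nonrandom partition of $\mathcal Y_m$ into $N^{o(1)}$ sets. Let $\tilde z_{km}\in[0,1]$ be the posterior probabilities implied by $\tilde\nu$. The *bins* are the nonempty intersections of sets in $\mathcal B_m$ with level sets of $(\lfloor\tilde z_{km}/\eta\rfloor)_{k\le K}$. Products of bins are *cells*, and their number is $L=N^{o(1)}$.

A superscript $b$ denotes restriction to bins or cells. Let $\hat P$ be the vector of cell frequencies, let $\hat q=\hat P+\eta/L$, and let $\hat q_m$ be the $m$th marginal of $\hat q$.

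Starting from $\nu^{(0)}=\tilde\nu^b$, solve $\lceil\log_2N\rceil$ linear programs over binned parameters:
$$\nu^{(t+1)}\in\arg\min_{\nu'}\|\hat P-D_{\nu^{(t)}}\nu'\|.\tag{3.3}$$
Call the last iterate $\check\nu$. Then solve a least-squares problem over binned directions:
$$\hat\nu=\arg\min_d\sum_{\text{cells}}\frac{(\hat P-D_{\check\nu}d)^2}{\hat q}=\hat H\hat P.\tag{3.4}$$
Here $\hat H=(D_{\check\nu}^\top\hat Q^{-1}D_{\check\nu})^{-1}D_{\check\nu}^\top\hat Q^{-1}$ and $\hat Q=\operatorname{diag}\hat q$.

The learned basis $\Psi_m$ is the $K$-vector of posterior type probabilities given the bins of $Y_{-m}$, computed under $\tilde\nu^b$ and set to zero where undefined. Let $\hat F_{km}$ be $\hat\nu_{km}$ divided by its mass. Put
$$\hat A_m=(\hat F_{j,-m}\Psi_{km})_{k,j},\qquad (\hat\tau_{km})_{k\le K}=\hat A_m^{-1}\Psi_m.$$
For $y_m$ in bin $B$, the final weight is
$$\hat\omega_{km}(y)=\hat\tau_{km}(y_{-m})+\frac{\hat\nu_{km}(B)-\widehat{\mathbb E}[\hat\tau_{km}\mathbf 1\{Y_m\in B\}]}{\hat q_m(B)}.$$

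#### Step 2: Averaging

The estimator is
$$\hat\theta=\sum_{k,m}\widehat{\mathbb E}\big[\hat\omega_{km}(Y)\varphi_{km}(Y_m)\big].$$
For standard errors, put $\hat\varphi_{km}(B)=\widehat{\mathbb E}[\varphi_{km}\mathbf 1_B]/\hat q_m(B)$. Let $\hat V$ be the sample variance of $\hat H^\top\hat\varphi$, viewed as a function of the cell.

Let $\mathcal N(c)$ be the set of parameters with $\min_k\pi_k\ge c$ and $\kappa(\nu)\ge c$. In the next result $\nu$, $\varphi$ and the sample spaces may all change with $N$.

**Proposition 2.** *There are constants $\varepsilon_0,C>0$, depending only on $(K,M,c)$, with the following property. Suppose that $\nu\in\mathcal N(c)$, that $\|\varphi\|_\infty\le1$, and that $\varphi$ is within $o(1)$ in $\|\cdot\|_1$ of an array of $\mathcal B_m$-measurable functions. Suppose also that $\Pr(\|\tilde\nu-\nu\|\le\varepsilon_0)\to1$. Then*
$$\sqrt{N_1}(\hat\theta-\theta)=\sqrt{N_1}(\widehat{\mathbb E}-P)g+o_p(1),\qquad \hat V=\operatorname{Var}_Pg+o_p(1),$$
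*where the function $g$ depends on the data only through $\tilde\nu$. With probability tending to one,*
$$\sup|g|\le N^{o(1)},\qquad V(\nu,\varphi)-o(1)\le\operatorname{Var}_Pg\le C.$$

*If moreover $\|\tilde\nu-\nu\|\to_p0$, then $\operatorname{Var}_Pg\le\operatorname{Var}_P\psi_N+o_p(1)$ for every uniformly bounded sequence $\psi_N\in\mathcal I_\nu(\varphi)$.*

### 3.3 Efficiency

For $\tilde\nu$ we use a minimum-distance estimator in the spirit of Yatracos (1985). Define
$$\|\mu\|_\square=\sup|\mu(B_1\times\dots\times B_M)|,$$
the supremum being over measurable rectangles. Partition each $\mathcal Y_m$ into at most $J$ sets. Let $P_n$ be the empirical law of the first $n$ observations on these partitions, and set
$$\tilde\nu\in\arg\min_{\nu'}\|P_{\nu'}-P_n\|_\square.\tag{3.5}$$

For a fixed model, let $n=o(N)$ and $J=o(n)$. Take these partitions and the $\mathcal B_m$ from the generating sequences, with indices tending to infinity and with $\mathcal B_m$ no finer than the partition used in (3.5). For example, take $n=\lceil\sqrt N\rceil$ and $O(\log N)$ sets in each partition. The weights then do not depend on $\varphi$.

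**Theorem 1.** *Let Assumptions 1–3 hold.*

*(i) For every $\varphi$ with $\|\varphi\|_2<\infty$,*
$$\sqrt N(\hat\theta-\theta)=\sqrt{N}(\widehat{\mathbb E}-P)\psi^*+o_p(1)\Rightarrow\mathrm N(0,V),\qquad \hat V\to_pV.$$

*(ii) Let $\varphi$ be bounded. Let $\ell\ge0$ be bounded, continuous, even and nondecreasing on $[0,\infty)$. Every estimator $T_N$ satisfies*
$$\lim_{\delta\downarrow0}\liminf_{N}\sup_{\|\nu'-\nu\|\le\delta}\mathbb E_{\nu'}\,\ell\big(\sqrt N(T_N-\langle\nu',\varphi\rangle)\big)\ge\int\ell\,d\mathrm N(0,V).$$
*For $T_N=\hat\theta$ equality holds, also with $\limsup$ in place of $\liminf$.*

*(iii) If $\mathbb E[1/z_{km}(Y_m)]<\infty$ for all $k,m$, then $\psi^*-\theta$ is an $L^2(P)$ limit of scores of submodels through $\nu$. It is therefore the efficient influence function, and $V$ is the usual semiparametric bound.*

Part (ii) covers types with different supports, for which $\nu$ lies on the boundary of the parameter space. The condition in (iii) holds in the normal location design simulated by BJR.

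By linearity, (i) holds jointly for finitely many targets. The conditional moment $F_{km}f$ is estimated by $\widehat{\mathbb E}[\hat\omega_{km}f]/\widehat{\mathbb E}\hat\omega_{km}$. Its influence function is that of the array whose only nonzero entry is $\varphi_{km}=(f-F_{km}f)/\pi_k$.

## 4 Extension to many categories

### 4.1 The threshold

Fix $c>0$. Let $\mathcal M_J$ be the set of models that satisfy (2.2) and in which each $\mathcal Y_m$ has at most $J$ points, all of positive probability. Categories may be arbitrarily rare. Let $\mathcal M_J^+\subset\mathcal M_J$ consist of the models with *overlap*, meaning $z_{km}\ge c$ for all $k,m$.

Compute (3.5) on the original categories. Let $\mathcal B_m$ consist of the level sets of $(\lfloor\varphi_{km}/\eta\rfloor)_{k\le K}$, so that the weights now depend on the target.

**Theorem 2.** *Let $J=J_N$. There are constants $\gamma_1,\gamma_2>0$, depending only on $(K,M,c)$, for which the following hold. In (a) and (b), $(\nu_N,\varphi_N)$ is any sequence with $\|\varphi_N\|_\infty\le1$ and $V_N=V(\nu_N,\varphi_N)$ bounded away from zero. In (c) and (d), $c$ is below a constant depending on $K$.*

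*(a) If $J=o(N)$, $n=\lceil\sqrt{JN}\rceil$ and $\nu_N\in\mathcal M_J^+$, then*
$$\sqrt{N/V_N}\,(\hat\theta-\theta)\Rightarrow\mathrm N(0,1),\qquad \hat V/V_N\to_p1.$$

*(b) If $J\le\gamma_1N$, $n=\lfloor N/2\rfloor$ and $\nu_N\in\mathcal M_J$, then $\hat V=O_p(1)$ and $(N_1/\hat V)^{1/2}(\hat\theta-\theta)\Rightarrow\mathrm N(0,1)$.*

*(c) Let $\limsup J/N>0$ and $\theta=\pi_1$. For every estimator $T_N$ there is a sequence $\nu_N\in\mathcal M_J^+$ along which $\sqrt{N/V_N}\,(T_N-\pi_1)$ does not converge to $\mathrm N(0,1)$.*

*(d) If $J\ge\gamma_2N$, no estimator of $\pi_1$ is uniformly consistent over $\mathcal M_J^+$.*

*Parts (c) and (d) hold even among models in which $\pi_1$ is the smallest proportion by a fixed margin. They are therefore not due to label switching.*

For a type proportion, $V_N\ge\pi_k(1-\pi_k)$, so the restriction on $V_N$ holds automatically. The loss in (c) is an incidental-parameter effect (Neyman and Scott, 1948). A positive fraction of observations falls in categories seen only once, and the relation of those categories to the types cannot be learned. We do not determine the best constants $\gamma_1$ and $\gamma_2$.

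### 4.2 Computation

Problems (3.3) and (3.4) are convex and have size $N^{o(1)}$. Problem (3.5) is not convex, but in the present setting it can be reduced to a very small instance.

**Proposition 3.** *Fix $(K,M,c)$. Parts (a) and (b) of Theorem 2 hold, possibly with a smaller $\gamma_1$, for a preliminary estimator computable in time polynomial in $N$.*

The construction adapts the weak regularity algorithm of Frieze and Kannan (1999). It establishes feasibility and is not meant as a practical recommendation.

## 5 Illustration on tail probabilities

Take $K=2$ and $M=3$, with centered normal measurements. Their variances are $(2,2,1)$ for type 1 and $(1,1,2)$ for type 2. The target is $F_{13}((y,\infty))$. Put $t_y=F_{23}((y,\infty))$, so that the target is $o(t_y)$ as $y\to\infty$. Write $\mathbb E_k$ for expectation given $X=k$.

Fix any basis satisfying the conditions of BJR. Their estimator has influence function $\tau(Y_1,Y_2)\mathbf 1\{Y_3>y\}$ plus a term of $L^2$ norm $O(t_y)$, for a fixed weight $\tau\ne0$. Its asymptotic variance is therefore $(\pi_2\mathbb E_2\tau^2+o(1))t_y$, which is of exact order $t_y$.

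Now take any bounded $\tau(Y_1,Y_2)$ with $\mathbb E_1\tau=1$ and $\mathbb E_2\tau=0$. The construction in Lemma 1(c) bounds our asymptotic variance by $(\pi_2\pi_1^{-2}\mathbb E_2\tau^2+o(1))t_y$. The infimum of $\mathbb E_2\tau^2$ over such $\tau$ is zero, because $dF_{1,-3}/dF_{2,-3}$ is not square-integrable under type 2. Our asymptotic variance is thus $o(t_y)$.

For every such basis, the ratio of the BJR variance to ours tends to infinity with $y$.

## Appendix

Constants $C$ depend only on $(K,M,c)$ unless a model is held fixed. For bounded $\psi$, define
$$(D_\nu^*\psi)_{km}(y_m)=F_{k,-m}\psi(y_m,\cdot)-(1-1/M)F_k\psi.$$
By (2.1), $\psi\in\mathcal I_\nu(D_\nu^*\psi)$. Call an array *trivial* if its entries are constants that sum to zero over $m$ for each $k$. Adding a trivial array to $\varphi$ does not change $\langle d,\varphi\rangle$.

### A.1 Proofs

#### A.1.1 Preliminaries

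The direction with $d_{km}=x_k\lambda_m$ and $d_{kl}=x_kF_{kl}$ for $l\ne m$ satisfies
$$D_\nu d=\lambda_m\otimes\sum_kx_kF_{k,-m}.\tag{A.1}$$
So Assumption 3 makes the $F_{k,-m}$ linearly independent. On $\mathcal N(c)$ we have $\|\sum_kx_kF_{k,-m}\|\ge c\sum_k|x_k|$.

Call bounded functions $\tau_{km}(y_{-m})$ *dual* if $F_{j,-m}\tau_{km}=\mathbf 1\{j=k\}$. For dual functions and bounded $f(y_m)$, (2.1) gives
$$(D_\nu d)(\tau_{km}f)=d_{km}f+\sum_j(F_{jm}f)\sum_{l\ne m}(G_{jl}\otimes F_{j,-l})\tau_{km}.\tag{A.2}$$

**Lemma 1.** *(a) For parameters with proportions at least $c$,*
$$\|(D_\nu-D_{\nu'})d\|\le C\|\nu-\nu'\|\|d\|,\qquad \|P_\nu-D_{\nu'}\nu\|\le C\|\nu-\nu'\|^2.$$
*In particular, $\kappa(\nu)$ and $P_\nu$ are Lipschitz on this set.*

*(b) Let $\nu\in\mathcal N(c)$, let $\Psi_{km}=\Pr(X=k\mid Y_{-m})$ and let $A_m=(F_{j,-m}\Psi_{km})_{k,j}$. Then $\|A_m^{-1}\|\le C$, and the entries of $A_m^{-1}\Psi_m$ are dual.*

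*(c) Let $\nu\in\mathcal N(c)$. For every bounded $\varphi$ there is $\psi\in\mathcal I_\nu(\varphi)$ such that, for all $y$,*
$$|\psi(y)|\le C\sum_{k,m}|\varphi_{km}(y_m)|+C\|\varphi\|_1.$$

*Proof.* (a) The differences $F_{km}-F'_{km}$ have norm at most $C\|\nu-\nu'\|$, which gives the first bound. Expand $\pi_k\bigotimes_mF_{km}$ in these differences and sum over $k$. The terms of order zero and one add up to $D_{\nu'}\nu$, which gives the second.

(b) We have $A_m\operatorname{diag}(\pi)=\mathbb E[\Psi_m\Psi_m^\top]$ and
$$\mathbb E(x^\top\Psi_m)^2\ge(\mathbb E|x^\top\Psi_m|)^2=\Big\|\sum_kx_k\pi_kF_{k,-m}\Big\|^2\ge c^4|x|^2.$$
Duality follows from the definition of $A_m$.

(c) Take the dual functions from (b), and put $\psi_0=\sum_{k,m}\tau_{km}\varphi_{km}$. By (A.2), $\psi_0\in\mathcal I_\nu(\varphi+u)$ for an array with $\|u\|_\infty\le C\|\varphi\|_1$.

Consider directions with $d_{km}\ll\lambda_m$. The functional $D_\nu d\mapsto\langle d,u\rangle$ has norm at most $\|u\|_\infty/c$ on a subspace of $L^1(\Lambda)$. By the Hahn–Banach theorem it is represented by a function $\psi_1$ with $\sup|\psi_1|\le\|u\|_\infty/c$.

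The array $v=u-D_\nu^*\psi_1$ annihilates these directions. After subtracting a trivial array it therefore vanishes almost everywhere, and $\|v\|_\infty\le C\|u\|_\infty$. By (A.2), $\psi_2=\sum_{k,m}\tau_{km}v_{km}$ lies in $\mathcal I_\nu(v)$. Take $\psi=\psi_0-\psi_1-\psi_2$. ∎

Under (2.2), the Hahn–Banach theorem gives functions $\alpha_k(y_1)$ and $\beta_k(y_2)$, bounded by $C$, with
$$F_{j1}\alpha_k=F_{j2}\beta_k=\mathbf 1\{j=k\}.$$
Replacing $\alpha_K$ by $1-\sum_{k<K}\alpha_k$, and likewise for $\beta_K$, we may assume that $\sum_k\alpha_k=\sum_k\beta_k=1$. We also use the bound $|\mu(f_1\otimes\dots\otimes f_M)|\le\|\mu\|_\square$ for $[0,1]$-valued $f_m$, which follows by integrating over level sets.

**Lemma 2.** *Let $\|P_{\nu'_i}-P_{\nu_i}\|_\square\to0$. Suppose that either (a) $\nu_i=\nu$ is fixed and satisfies Assumptions 1–3, or (b) all $\nu_i$ satisfy (2.2) with the same $c$, on possibly different spaces. Then $\|\nu_i'-\nu_i\|\to0$ after relabeling.*

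*Proof.* It suffices to argue along subsequences.

(a) Pass to a subsequence along which $\nu'_{i,km}(B)$ converges for every $B$ in the countable algebra generated by the partitions. The limits are dominated by $\lambda_m$, so they extend to a parameter, whose observable law is $P_\nu$. By Assumption 2 this parameter is $\nu$ after relabeling.

Choose dual functions for $\nu$ that are finite combinations of indicators of rectangles with sides in these algebras. Then, uniformly over measurable $B$,
$$\nu'_{i,km}(B)+o(1)=P_{\nu_i'}(\tau_{km}\mathbf 1_B)=P_\nu(\tau_{km}\mathbf 1_B)+o(1)=\nu_{km}(B)+o(1).$$

(b) This is a limiting form of the diagonalization argument of BJR. Drop the index $i$. For each pair of types choose a function $u$ of some $Y_m$, $m\ge3$, with $|u|\le1$, whose means under the two types differ by at least $c$. Include $u=1$ in the list.

Let $U=(F'_{k1}\alpha_j)_{j,k}$ and $W=(F'_{k2}\beta_j)_{j,k}$. Let $\Omega=\operatorname{diag}(\pi)$ and $E_u=\operatorname{diag}(F_ku)$, and define $\Omega'$ and $E_u'$ likewise. Along a subsequence all these matrices converge, and the limits satisfy
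$$U\Omega'E_u'W^\top=\Omega E_u.$$
Taking $u=1$ shows that $U$, $\Omega'$ and $W$ are invertible. It follows that $UE'_uU^{-1}=E_u$.

The $E_u$ separate all pairs of coordinates, so each column of $U$ has one nonzero entry. The columns sum to one, so $U$ is a permutation matrix. Relabel so that $U=I$. Then $W$ is diagonal with unit column sums, so $W=I$. Conclude as in (a), using $\alpha_k$ as the dual function for $m\ne1$ and $\beta_k$ for $m=1$. ∎

#### A.1.2 Proof of Proposition 1

Let Assumption 3 hold. Dual functions exist by (A.1), and they are the asserted weights. By (A.2), $d_{km}$ lies within $C\|D_\nu d\|$ of $\operatorname{span}(F_{1m},\dots,F_{Km})$. A sequence with $\|d\|=1$ and $D_\nu d\to0$ would thus have a limit point contradicting Assumption 3. Hence $\kappa(\nu)>0$.

If $\kappa(\nu)>0$, Lemma 1(c) shows that every $\mathcal I_\nu(\varphi)$ is nonempty. This in turn makes $D_\nu$ injective, by (3.1).

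For the last claim, *garble* the data: independently for each $m$, replace $Y_m$ with probability $t$ by a draw from $\lambda_m$. This sends $d$ to $d^t_{km}=(1-t)d_{km}+ta_k\lambda_m$, and it sends $D_\nu d$ to $D_{\nu^t}d^t$. Moreover,
$$\langle d^t,\varphi\rangle=\langle d,\varphi^t\rangle,\qquad \varphi^t_{km}=(1-t)\varphi_{km}+t\lambda_m\varphi_{km}.\tag{A.3}$$

Suppose that $d\ne0$ violates Assumption 3. Choose a bounded $\varphi$ with $\langle d,\varphi\rangle\ne0$. For small $t>0$, $\nu^t$ is interior to the given neighborhood and $\langle d^t,\varphi\rangle\ne0$.

The densities of $d^t$ with respect to the $\lambda_m$ are bounded, those of $\nu^t$ are bounded below, and $\sum_ka_k=0$. So $\nu^t+sd^t$ is a parameter for small $|s|$. Since $D_{\nu^t}d^t=0$, the chi-square divergence of its observable law from $P_{\nu^t}$ is $O(s^4)$. Let $s$ be a small multiple of $N^{-1/4}$. The two sample laws then cannot be distinguished consistently, while their targets differ by a multiple of $N^{-1/4}$. ∎

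#### A.1.3 The examples

*Example 1.* Assumption 2 follows from Lemma 2(b). For $j\ne k$ and a bounded function $u$ of $Y_m$, $m\ge3$,
$$(D_\nu d)(\alpha_j\beta_ku)=(G_{k1}\alpha_j)F_{km}u+(G_{j2}\beta_k)F_{jm}u.$$
By (2.2) we can choose $m$ and $|u|\le C$ so that $(F_{km}u,F_{jm}u)$ equals $(1,0)$, or $(0,1)$. Hence $|G_{k1}\alpha_j|$ and $|G_{k2}\beta_j|$ are at most $C\|D_\nu d\|$ for $j\ne k$. The same holds for $j=k$, because each $G_{km}$ has mass zero and $\sum_j\alpha_j=\sum_j\beta_j=1$.

Now (A.2), with $\alpha_k$ or $\beta_k$ as the dual function, gives $\|d\|\le C\|D_\nu d\|$. Thus (2.2) implies $\nu\in\mathcal N(c')$ for some $c'=c'(K,M,c)>0$.

*Example 2.* Kruskal (1977) shows that a sum of $K$ rank-one three-way arrays has a unique decomposition into at most $K$ terms when $r_1+r_2+r_3\ge2K+2$. As in Allman, Matias and Rhodes (2009), apply this on finite partitions that preserve all linear relations among the components of $\nu$ and $\nu'$. This gives Assumption 2.

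Stability under Kruskal's condition goes back to Bhaskara, Charikar and Vijayaraghavan (2014). For completeness we check Assumption 3 directly. Let $D_\nu d=0$. Take any $S\subset\{2,\dots,K\}$ of size $2K-r_2-r_3\le r_1-2$. There are sets $S_2,S_3$ of sizes $r_2-1$ and $r_3-1$, with union $\{2,\dots,K\}$ and symmetric difference $S$.

For $m=2,3$, choose $u_m$ with $F_{1m}u_m=1$ and $F_{jm}u_m=0$ for $j\in S_m$. Integrating $u_2u_3$ against $D_\nu d$ shows that
$$G_{11}\in\operatorname{span}\{F_{j1}:j\in S\cup\{1\}\}.$$
Exchange any $j\in S$ for an index outside $S\cup\{1\}$. The two representations involve at most $r_1$ measures, so the coefficient of $F_{j1}$ is zero. Thus $G_{11}$ is a multiple of $F_{11}$ with mass zero, and it vanishes. By symmetry all $G_{km}$ vanish. The same integration then gives $a_1=0$, and by symmetry $d=0$. ∎

### A.2 Asymptotic theory

Given finite partitions, *lift* a measure on them by spreading the mass of each set $B$ according to $\lambda_m(\cdot\mid B)$. If $B$ is null, use any fixed probability on $B$. On product sets, use the product of these conditional laws.

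Write $\flat$ for the lift, and $\nu^\flat$ for the lift of the restriction of $\nu$. Lifting preserves both $\|\cdot\|$ and $\|\cdot\|_\square$, and $D_{\nu^\flat}d^\flat=(D_{\nu^b}d)^\flat$. Conditional expectation contracts $L^1$, so
$$\|\nu^\flat-\nu\|\le2\|z-h\|_1\tag{A.4}$$
for every array $h$ that is constant on the sets of the partitions.

#### A.2.1 Proof of Proposition 2

Condition on $\tilde\nu$, with $\varepsilon=\|\tilde\nu-\nu\|\le\varepsilon_0$. All bounds below are uniform over such $\tilde\nu$. Write $O^*(a)$ for $O_p(a(L/\eta)^C)$, and recall that $L/\eta=N^{o(1)}$.

*Binning preserves the rank condition.* We have
$$\lambda_m|z_{km}-\tilde z_{km}|\le\|\nu_{km}-\tilde\nu_{km}\|+\|\tilde\lambda_m-\lambda_m\|\le2\varepsilon.$$
By (A.4), $\delta:=\|\nu^\flat-\nu\|\le C(\varepsilon+\eta)$. So $\kappa(\nu^b)\ge\kappa(\nu^\flat)\ge c/2$ for small $\varepsilon_0$ and large $N$. After decreasing $\varepsilon_0$, every binned parameter within $\varepsilon_0$ of $\nu^b$ belongs to $\mathcal N(c/4)$.

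*The linear programs.* Let $e_t=\|\nu^{(t)}-\nu^b\|$. The parameter $\nu^b$ is feasible in (3.3). While $e_t\le\varepsilon_0$, Lemma 1(a) therefore gives
$$(c/4)e_{t+1}\le2\|\hat P-D_{\nu^{(t)}}\nu^b\|\le2\|\hat P-P^b\|+Ce_t^2.$$
Also $\mathbb E\|\hat P-P^b\|\le\sqrt{L/N_1}$. For small $\varepsilon_0$, with probability tending to one, induction yields
$$e_{t+1}\le C\|\hat P-P^b\|+e_t/2\le\varepsilon_0\quad\text{for all }t.$$
Hence $\|\check\nu-\nu^b\|=O^*(N^{-1/2})$.

*Least squares.* Let $q=P^b+\eta/L$, and define $H$ like $\hat H$ from $(\nu^b,q)$. The matrices involved, including the inverses, have norms polynomial in $L/\eta$. Thus $\hat H-H=O^*(N^{-1/2})$. Since $\hat HD_{\check\nu}$ is the identity, Lemma 1(a) gives
$$\hat\nu-\nu^b=\hat H(\hat P-D_{\check\nu}\nu^b)=H(\hat P-P^b)+O^*(N^{-1}).\tag{A.5}$$
For a binned array $u$, the function $H^\top u$ minimizes $q(\psi^2)$ over $\psi\in\mathcal I_{\nu^b}(u)$, by the Gauss–Markov theorem. Lemma 1(c) therefore yields
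$$q\big((H^\top u)^2\big)\le C\sum_{k,m}q_m(u_{km}^2).\tag{A.6}$$
In particular, $\langle\hat\nu-\nu^b,u\rangle=O_p(N^{-1/2})$ when $\|u\|_\infty\le C$, with no factor depending on $L$.

Let $A_m=(F_{j,-m}\Psi_{km})_{k,j}$, with $\Psi_m$ the learned basis. This matrix is within $C\varepsilon$ of the one in Lemma 1(b) for $\tilde\nu^b$. For small $\varepsilon_0$ its inverse is therefore bounded, and $(\tau_{km})_k=A_m^{-1}\Psi_m$ is dual for $\nu$.

Each entry of $\hat A_m-A_m$ equals $\langle\hat\nu-\nu^b,u\rangle+O(\|\hat\nu-\nu^b\|^2)$ for a nonrandom $u$ with $\|u\|_\infty\le C$. Hence
$$\sup|\hat\tau_{km}-\tau_{km}|=O_p(N^{-1/2}).\tag{A.7}$$

*Averaging.* In this paragraph we assume only that $\|\varphi\|_2<\infty$. Put
$$\bar\varphi_{km}(B)=\frac{\lambda_m(\varphi_{km}\mathbf 1_B)}{q_m(B)},\qquad r=\varphi-\bar\varphi,\qquad g=H^\top\bar\varphi.$$
By Cauchy–Schwarz, $q_m(\bar\varphi_{km}^2)\le\lambda_m\varphi_{km}^2$. Together with (A.6) and $q\ge\eta/L$, this gives
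$$\|r\|_2\le2\|\varphi\|_2,\qquad Pg^2\le C\|\varphi\|_2^2,\qquad \sup|g|\le C(L/\eta)^{1/2}\|\varphi\|_2.$$
By definition,
$$\hat\theta=\sum_{k,m}\Big[\widehat{\mathbb E}(\hat\tau_{km}\varphi_{km})+\sum_B\big\{\hat\nu_{km}(B)-\widehat{\mathbb E}(\hat\tau_{km}\mathbf 1_B)\big\}\hat\varphi_{km}(B)\Big].$$
The terms in braces are $O^*(N^{-1/2})$, and $\hat\varphi-\bar\varphi=O^*(\|\varphi\|_2N^{-1/2})$. Replace $\hat\varphi$ by $\bar\varphi$, and use (A.5) and $P(\tau_{km}r_{km})=\nu_{km}r_{km}$. We obtain
$$\hat\theta-\theta=(\widehat{\mathbb E}-P)g+\sum_{k,m}\Big[(\widehat{\mathbb E}-P)(\tau_{km}r_{km})+\widehat{\mathbb E}\big((\hat\tau_{km}-\tau_{km})r_{km}\big)\Big]+O^*(\|\varphi\|_2/N).\tag{A.8}$$
By Chebyshev's inequality and (A.7), the sum is $O_p(\|r\|_2N^{-1/2})$. The same estimates give $\hat V-\operatorname{Var}_Pg=O^*(\|\varphi\|_2^2N^{-1/2})$.

Now let $\varphi$ be as in the proposition, and let $\varphi^\circ$ be its array of bin averages under $\lambda_m(\cdot\mid B)$. Then $\|\varphi-\varphi^\circ\|_1\to0$ and
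$$q_m\big((\bar\varphi_{km}-\varphi^\circ_{km})^2\big)\le\sum_B\big(q_m(B)-\lambda_m(B)\big)=\eta.$$
So $\|r\|_2\to0$, which proves the expansion. Since $g\in\mathcal I_\nu(\bar\varphi)$, we also have $\operatorname{Var}_Pg\ge V(\nu,\bar\varphi)=V(\nu,\varphi)+o(1)$.

*Variance comparison.* Let $\psi\in\mathcal I_\nu(\varphi)$ with $|\psi|\le\Gamma$. Let $\bar\psi$ be its average on each cell under the lifting law. By Jensen's inequality,
$$q(\bar\psi^2)\le P_{\nu^\flat}\psi^2+\eta\Gamma^2\le P\psi^2+C\Gamma^2(\delta+\eta).$$
For a binned direction $d$, Lemma 1(a) gives
$$(D_{\nu^b}d)\bar\psi=(D_{\nu^\flat}d^\flat)\psi=\langle d,\varphi^\circ\rangle+O(\Gamma\delta\|d\|).$$
By Hahn–Banach, $\bar\psi\in\mathcal I_{\nu^b}(\varphi^\circ+u)$ for some $u$ with $\|u\|_\infty\le C\Gamma\delta$. Hence $\bar\psi+H^\top(\bar\varphi-\varphi^\circ-u)$ belongs to $\mathcal I_{\nu^b}(\bar\varphi)$. Minimality of $g$ and (A.6) give
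$$(Pg^2)^{1/2}\le(q(g^2))^{1/2}\le(q(\bar\psi^2))^{1/2}+C(\sqrt\eta+\Gamma\delta).$$
Finally, $Pg=\theta+o(1)$ and $P\psi=\theta$. The last claim follows because $\delta\le C(\varepsilon+\eta)$. ∎

#### A.2.2 Proof of Theorem 1

*The preliminary estimator.* Identify the minimizer in (3.5) with its lift. This does not affect $\hat\theta$, since the bins are unions of sets of the partitions used there. Let $\zeta=\|P_n-P\|_\square$ on these partitions. The definition of $\tilde\nu$, Hoeffding's inequality and a union bound give
$$\|P_{\tilde\nu}-P_\nu\|_\square\le2\zeta+C\|\nu^\flat-\nu\|,\qquad \Pr(\zeta>t)\le2^{MJ+1}e^{-2nt^2}.\tag{A.9}$$

Let the data come from any sequence $\nu_N$ with $\|\nu_N-\nu\|\to0$. Step functions on the generating partitions are dense in $L^1(\lambda_m)$. For a $[0,1]$-valued step function $h$,
$$\|\nu_{N,km}-h\lambda_{N,m}\|\le\|\nu_{km}-h\lambda_m\|+2\|\nu_N-\nu\|.$$
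So (A.4) gives $\|\nu_N^\flat-\nu_N\|\to0$. Apply (A.9) under $\nu_N$, and then Lemma 2(a), to get $\|\tilde\nu-\nu_N\|\to_p0$. Density of step functions also verifies the condition on a fixed bounded $\varphi$. Proposition 2 thus applies along every such sequence.

*Part (i).* For bounded $\varphi$, Proposition 2 gives $\operatorname{Var}_Pg\to_pV$. By Lemma 1(c) there is $\psi_r\in\mathcal I_\nu(r)$ with $L^2(P)$ norm $o_p(1)$. Since $g+\psi_r\in\mathcal I_\nu(\varphi)$, Pythagoras' theorem gives
$$P(g+\psi_r-\psi^*)^2=\operatorname{Var}_P(g+\psi_r)-V\to_p0.$$
This proves (i) for bounded $\varphi$.

For general $\varphi$, (A.8) shows that $\sqrt N(\hat\theta-\theta)=O_p(\|\varphi\|_2)$, with stochastic bounds that do not depend on $\varphi$. The maps from $\varphi$ to $g$ and to $\psi^*$ are linear with bounded $L^2$ norms. Approximation by bounded arrays completes the proof.

*Part (iii).* This part does not use Assumption 2. Let $\mathcal T$ be the closure in $L^2(P)$ of the densities of $D_\nu d$ with respect to $P$, where each $d_{km}$ has a bounded density with respect to $\nu_{km}$. This space is spanned by the constants and the scores of the submodels $\nu+sd$. Let $\psi^\circ$ be the projection of $\psi^*$ on $\mathcal T$.

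Let $p=dP/d\Lambda$, and let $f_{k,-m}$ be the density of $F_{k,-m}$ with respect to $\Lambda_{-m}=\bigotimes_{l\ne m}\lambda_l$. Then $p=\sum_jz_{jm}f_{j,-m}\ge\min_jf_{j,-m}$. By hypothesis, $\int f_{k,-m}^2p^{-1}d\Lambda_{-m}$ is therefore bounded in $y_m$. Cauchy–Schwarz shows that $D_\nu^*$ is continuous from $L^2(P)$ to $\|\cdot\|_2$.

The array $D_\nu^*\psi^\circ-\varphi$ annihilates the directions defining $\mathcal T$. Since $\nu_{km}$ and $\lambda_m$ are equivalent, this array is trivial almost everywhere. Let $\psi^\circ_i$ be $\psi^\circ$ truncated at $\pm i$. Then
$$V(\nu,\varphi)=\lim_iV(\nu,D_\nu^*\psi_i^\circ)\le\lim_i\operatorname{Var}_P\psi_i^\circ=\operatorname{Var}_P\psi^\circ\le\operatorname{Var}_P\psi^*=V(\nu,\varphi).$$
So $\psi^*=\psi^\circ\in\mathcal T$.

*Part (ii), upper bound.* Let $\nu_N\to\nu$ and $\psi\in\mathcal I_\nu(\varphi)$. We have $\|(D_{\nu_N}^*-D_\nu^*)\psi\|_\infty\to0$. Lemma 1(c) therefore gives $\psi_N\in\mathcal I_{\nu_N}(\varphi)$ with $\sup|\psi_N-\psi|\to0$.

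As $\psi$ is arbitrary, Proposition 2 gives $\operatorname{Var}g\le V+o_p(1)$ under $\nu_N$. By Lindeberg's theorem, applied conditionally on $\tilde\nu$, the limiting risk is at most $\int\ell\,d\mathrm N(0,V)$. This holds along every sequence $\nu_N\to\nu$, which proves the upper bound.

*Part (ii), lower bound.* We use Hájek's local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11). In a one-parameter model that is differentiable in quadratic mean, with information $I>0$ and target derivative $\dot\theta$, it bounds the local minimax risk below by $\int\ell\,d\mathrm N(0,\dot\theta^2/I)$.

For small $t>0$, the garbled parameter $\nu^t$ satisfies Assumption 3 and the condition in (iii). The supremum of $\dot\theta^2/I$ over its submodels is therefore $V(\nu^t,\varphi)$.

If $\psi\in\mathcal I_{\nu^t}(\varphi)$, its conditional expectation given the ungarbled data lies in $\mathcal I_\nu(\varphi^t)$ by (A.3), and has no larger variance. Thus
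$$V(\nu^t,\varphi)\ge V(\nu,\varphi^t)\to V(\nu,\varphi)\quad\text{as }t\downarrow0.$$
Every neighborhood of $\nu$ contains $\nu^t$ in its interior for small $t$, and the lower bound follows. ∎

#### A.2.3 Proof of Theorem 2

*Part (b).* By A.1.3, $\mathcal M_J\subset\mathcal N(c')$. By Lemma 2(b) there is $\delta_0>0$, independent of $J$, such that $\|P_{\tilde\nu}-P_\nu\|_\square\le\delta_0$ implies $\|\tilde\nu-\nu\|\le\varepsilon_0$. In (A.9) we now have $\nu^\flat=\nu$. So this event has probability tending to one when $\gamma_1$ is small. Apply Proposition 2 and Lindeberg's theorem.

*Part (a).* Now $J/n\to0$ and $N_1/N\to1$, so the same argument gives $\|\tilde\nu-\nu\|\to_p0$. By Proposition 2, it suffices to show that $\psi^*\in\mathcal I_\nu(\varphi)$ and $\sup|\psi^*|\le C$ on $\mathcal M_J^+$.

The sample space is finite and $C^{-1}\le p\le C$. Hence $\psi^*\in\mathcal I_\nu(\varphi)$, and $\psi^*P=D_\nu d$ for some direction $d$. This direction satisfies $\|d\|\le CP|\psi^*|\le C$. Let $h_{km}$ be the density of $d_{km}$ with respect to $\lambda_m$. For each $m$, (2.1) gives
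$$\psi^*=p^{-1}\sum_kh_{km}(y_m)f_{k,-m}+\rho_m,\qquad \max_{j,y_m}F_{j,-m}|\rho_m(y_m,\cdot)|\le C\|d\|.$$
By (3.2), the vector $\Sigma(y_m)(h_{km}(y_m))_k$ is therefore bounded by $C$, where
$$\Sigma(y_m)=\Big(\int f_{j,-m}f_{k,-m}\,p^{-1}\,d\Lambda_{-m}\Big)_{j,k}.$$
By (A.1), $x^\top\Sigma x\ge C^{-1}\|\sum_kx_kF_{k,-m}\|^2\ge C^{-1}|x|^2$. So all $h_{km}$ are bounded by $C$, and hence so is $\psi^*$.

*Models for the lower bounds.* Let $U$ be uniform on $\{1,\dots,K\}$, and let $\delta_k$ be the point mass at $k$. Fix a positive probability vector $\pi$ whose unique smallest entry is $\pi_1$. The *base model* has measurements $B_m\in\{1,\dots,K\}$ with
$$F_{km}=U+\frac{\delta_k-\pi}{2K}.$$
Its marginals are uniform. For small $c$, it and all nearby models satisfy (2.2) and overlap.

Let $R=\lfloor J/K\rfloor$. To *scramble* $B_m$, replace it by $(W,\sigma_W(B_m))$. Here $W$ is independent and uniform on $\{1,\dots,R\}$, and $\sigma_1,\dots,\sigma_R$ are permutations of $\{1,\dots,K\}$. This only appends independent noise and renames categories. It preserves $\pi$, (2.2), overlap and the bound $V$ for $\pi_1$.

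*Part (c).* Pass to a subsequence with $J/N$ bounded below. In the base model $V\ge\pi_1(1-\pi_1)>0$, so $\psi^*$ depends on some coordinate $B_m$. For this $m$,
$$V':=\operatorname{Var}\mathbb E[\psi^*\mid B_{-m}]<V.$$
Choose $d$ with $D_\nu d=(\psi^*-\pi_1)P$. Along $\nu+sd$, the target has derivative $V$. The information at $s=0$ is $V$ for a full observation and $V'$ for $B_{-m}$. The corresponding Hellinger affinities between $s=0$ and $s=N^{-1/2}$ are
$$\rho=1-\frac{V+o(1)}{8N},\qquad \rho'=1-\frac{V'+o(1)}{8N}.$$

Scramble $B_m$ with independent uniform permutations. Let $Q_0$ and $Q_1$ be the laws of the sample at the two values of $s$, averaged over the permutations.

Given the values of $W$, groups of observations with different values are independent. A group of size $j$ has affinity at least $\rho^j$, by data processing. A group of size one has affinity $\rho'$, since its permuted coordinate is independent uniform noise. Let $S$ be the number of groups of size one. By Jensen's inequality, the affinity of $Q_0$ and $Q_1$ is at least
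$$\mathbb E\big[\rho^{N-S}(\rho')^S\big]\ge\rho^N(\rho'/\rho)^{\mathbb ES}.$$
The ratio $\mathbb ES/N=(1-1/R)^{N-1}$ is bounded away from zero. So the lower limit of the affinity is strictly greater than $e^{-V/8}$.

Suppose that $\sqrt{N/V_N}(T_N-\pi_1)\Rightarrow\mathrm N(0,1)$ along every sequence. The convergence is then uniform over the permutations. The bound is continuous in $s$, because the base model is finite with positive cell probabilities. So $\sqrt N$ times the deviation of $T_N$ from the base value of $\pi_1$ converges to $\mathrm N(0,V)$ under $Q_0$ and to $\mathrm N(V,V)$ under $Q_1$.

These two normal laws have affinity $e^{-V/8}$. Apply data processing to finite partitions of the line into intervals, and refine the partitions. The upper limit of the affinity of $Q_0$ and $Q_1$ is then at most $e^{-V/8}$, a contradiction.

*Part (d).* We use the second-moment method, as in Paninski (2008). Scramble all measurements of a base model, with independent noise and independent uniform permutations. Let $Q$ be the averaged law of the sample, and let $Q_*$ be the uniform law on the sample space.

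Let $f_{km}^\sigma$ be the scrambled densities with respect to the uniform distribution. For two independent sets of permutations, put
$$\xi_{jkm}=\int f_{jm}^\sigma f_{km}^{\sigma'}-1.$$
Each $\xi_{jkm}$ is an average of $R$ independent, bounded, centered variables. Uniform marginals give $\sum_j\pi_j\xi_{jkm}=0$, so the linear terms cancel in
$$1+\chi^2(Q,Q_*)=\mathbb E\Big[\sum_{j,k}\pi_j\pi_k\prod_m(1+\xi_{jkm})\Big]^N\le\mathbb E\exp\Big(CN\sum_{j,k,m}\xi_{jkm}^2\Big).$$
Hoeffding's inequality gives $\Pr(\sum\xi_{jkm}^2>t)\le Ce^{-Rt/C}$. The right side is therefore at most $1+CN/R$ when $N/R$ is small.

Apply this to two base models with different values of $\pi_1$. For large $\gamma_2$, their averaged laws assign probabilities within $1/2$ of each other to every event. This rules out uniform consistency. ∎

#### A.2.4 Proof of Proposition 3

Alon and Naor (2006) give a deterministic polynomial-time algorithm that finds, in any real matrix, a rectangle whose absolute sum is at least a universal positive fraction of the maximum.

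Put $\xi=\max\{(J/n)^{1/4},(\log\log\log N)^{-1/4}\}$, and let $\zeta=\|P_n-P\|_\square$ on the original categories. For any fixed $C'$, (A.9) gives $\Pr(\zeta\le\xi/C')\to1$ provided $J/n$ is small enough. We work on this event.

Start from the trivial partitions. For $m=2,\dots,M$, let $P_{1m}$ be the law of $(Y_1,Y_m)$. Form the sample version of $P_{1m}-P_{1m}^\flat$, lifting with the sample marginals. If the Alon–Naor algorithm returns a rectangle whose absolute sum exceeds $\xi$, refine the two partitions by its sides. Repeat until this happens for no $m$.

For any partition of $\mathcal Y_m$, with $\lambda_{n,m}$ the sample marginal,
$$\sum_B\lambda_m(B)\|\lambda_{n,m}(\cdot\mid B)-\lambda_m(\cdot\mid B)\|\le2\|\lambda_{n,m}-\lambda_m\|\le4\zeta.\tag{A.10}$$
So the sample and population residuals differ by at most $C\zeta\le\xi/2$ in $\|\cdot\|_\square$.

Consider the squared $L^2(\lambda_1\otimes\lambda_m)$ norms of the densities of the $P_{1m}^\flat$. They never decrease under refinement and are at most $1/c$. By Pythagoras' theorem, each refinement raises one of them by at least $\xi^2/4$. There are thus at most $4M/(c\xi^2)$ refinements. For large $N$, the final partitions have at most $\log\log N$ sets.

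On termination, $\|P_{1m}-P_{1m}^\flat\|_\square\le C\xi$ for all $m$. For $|f|\le1$, let $u$ be $f(Y_m)$ minus its conditional mean given the partition. For $m\ge2$,
$$(\nu_{km}-\nu_{km}^\flat)f=\nu_{km}u=(P_{1m}-P_{1m}^\flat)(\alpha_ku).$$
For $m=1$, use $\beta_k$ and $P_{12}$. Hence $\|\nu^\flat-\nu\|\le C\xi$.

Solve (3.5) on these partitions by searching over parameters whose entries are multiples of $\eta$. There are $N^{o(1)}$ candidates and $N^{o(1)}$ rectangles, and the rounding error is $O(\eta\log\log N)=o(\xi)$. As in (A.9), the lifted solution satisfies $\|P_{\tilde\nu}-P_\nu\|_\square\le C\xi$. By (A.10), lifting with the sample marginals instead changes $\tilde\nu$ by at most $C\xi$.

Lemma 2(b) now gives the accuracy of $\tilde\nu$ that was used in the proofs of Theorem 2(a) and (b). ∎
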